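# Decomposing Traffic Matrices into cn Switching Modes: The Exact Asymptotic Worst Case for c ≥ 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonnegative $n\times n$ traffic matrix with maximum row or column sum $t^*$ is to be covered by a weighted sum of at most $Q$ permutation matrices. For $Q=\lfloor cn\rfloor$, with $c>1$ fixed and $n\to\infty$, Rote and Vogel obtained a total weight of $(1+\frac1{2(c-1)}+o(1))\,t^*$. We give a polynomial algorithm with the factor $1+\frac1{4(c-1)}+o(1)$, and we prove that this is the exact asymptotic worst case if and only if $c\ge 3/2$. In particular, the optimal factor for $2n$ matrices tends to $5/4$. In the guarantee, $n$ can be replaced by a bound $\Delta$ on the number of positive entries in each row and column. For matrices of order at least $4Q$, the worst-case relative excess over $t^*$ is then $(1+o(1))\,\Delta/(4(Q-\Delta))$ whenever $\Delta$ and $Q-\Delta$ both tend to infinity, with no restriction on their ratio.

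**Key Words:** Matrix decomposition problem, TDMA, switch scheduling, worst-case analysis, edge coloring, iterated rounding.

## 1 Introduction

### 1.1 Background and Statement of the Problem

A TDMA satellite, like an optical circuit switch, connects $n$ senders to $n$ receivers by one permutation at a time. These permutations are its *switching modes*. The demand is a nonnegative $n\times n$ matrix $T=(t_{ij})$, and a schedule is a *decomposition*

$$T\le\sum_{k=1}^q l_kP^k\qquad\text{(elementwise)} \tag{1}$$

with permutation matrices $P^k$ and weights $l_k\ge0$. Its *duration* is $d=\sum_k l_k$. We call rows and columns *lines*. The duration is at least the maximum line sum $t^*$, which we assume to be positive.

Since changing the mode is expensive, one imposes a limit $q\le Q$. We ask how much duration this limit can cost. For $Q\ge\Delta$, let $\rho(n,\Delta,Q)$ be the least factor such that every $n\times n$ traffic matrix with at most $\Delta$ positive entries per line has a decomposition with $q\le Q$ and $d\le\rho(n,\Delta,Q)\,t^*$. For unrestricted matrices we write $\rho(n,Q)=\rho(n,n,Q)$.

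A line with $\Delta$ positive entries needs $\Delta$ modes. Our main concern is a budget which is a fixed multiple of this minimum, such as $Q=2n$ or $Q=3n$.

### 1.2 Related Results

The duration $t^*$ is attainable with $n^2-2n+2$ modes, see Inukai (1979) and Burkard (1985). Finding a shortest schedule with $n$ modes is NP-hard (Gopal and Wong (1985), Rendl (1985)).

Rote and Vogel (1993) treated the range in between by scaling $T$ and rounding it up to an integer matrix. Edge coloring of this matrix gives the factor $Q/(Q-n+1)$. Their main result, theorem 4, uses modes of two different durations and states that

$$\rho(n,Q)\le\frac{Q-n/2}{Q-n+1/2}=1+\frac{n-1}{2(Q-n)+1}. \tag{2}$$

The problem was later studied for optical switches. Towles and Dally (2003) obtained the factor 2 with $2n$ modes and showed that the worst case for $n$ modes is of order $\log n$. Li and Hamdi (2003) and Wu, Yeung, Hamdi, and Li (2009) extended this scaling approach to a variable number of modes. For $Q=cn$ with $c\ge3/2$, we know of no published guarantee that is asymptotically better than (2).

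Other work concerns different objectives. Bojja Venkatakrishnan, Alizadeh, and Viswanath (2018) maximize the traffic served in a time window. Valls, Iosifidis, and Tassiulas (2020) approximate $T$ in norm instead of covering it.

### 1.3 Results and Overview

In section 2 we prove that

$$\rho(n,\Delta,Q)\le 1+\frac{\Delta+2\Delta/m+2m+8}{4(Q-\Delta-2m-1)} \tag{3}$$

for every even $m\ge2$ for which the denominator is positive (theorem 1). For $\Delta=n$, the excess in (2) is thereby asymptotically halved as soon as $n$ and $Q-n$ are large.

Section 3 contains matching lower bounds. In terms of $\Delta$, the excess $\Delta/(4(Q-\Delta))$ is asymptotically exact whenever $\Delta$ and $Q-\Delta$ are large and $n\ge4Q$ (theorem 2). For unrestricted matrices we obtain (theorem 3)

$$\lim_{n\to\infty}\rho(n,\lfloor cn\rfloor)=1+\frac1{4(c-1)}\qquad\text{for every fixed } c\ge\tfrac32 . \tag{4}$$

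Table 1 compares this with the earlier bounds. In section 4 we show that $3/2$ is a true threshold: for each $c$ with $1<c<3/2$, a strictly smaller factor can be achieved (theorem 4). We do not determine the optimal factor for unrestricted matrices in that interval.

**Table 1.** Factors for $Q=\lfloor cn\rfloor$ as $n\to\infty$

| $c$ | 3/2 | 2 | 3 | 5 |
|---|---|---|---|---|
| scaling and edge coloring | 3 | 2 | 1.5 | 1.25 |
| Rote and Vogel, bound (2) | 2 | 1.5 | 1.25 | 1.125 |
| exact worst case (4) | 1.5 | 1.25 | 1.125 | 1.0625 |

## 2 The Algorithm

We keep the scaling and the edge coloring of Rote and Vogel. Between them we insert two steps which cut the entries into *pieces*. Fix an even number $m=2h\ge2$. A piece is either *long*, of length $m$, or *short*, with a length in $\{1,\dots,h\}$. A collection of pieces *covers* an entry if its total length is at least that entry.

(a) Choose a unit $F$ and set $u_{ij}=\lceil t_{ij}/F\rceil$.

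(b) For every positive $u_{ij}$, list $m$ ways of covering it by pieces.

(c) Select one way for each entry, so that no line receives many more pieces of any length than it would on average.

(d) For each length, assemble the pieces of this length into permutation matrices. Their weight is $F$ times the length.

Step (d) rests on König's edge coloring theorem: a nonnegative integer matrix with line sums at most $N$ is dominated by a sum of $N$ permutation matrices. These can be found in time polynomial in $n$ and $N$ (lemma 1 of Rote and Vogel (1993)). Thus, if every line contains at most $N$ pieces of some length, $N$ modes accommodate all pieces of that length.

### 2.1 How to Cut an Entry

Let $D=\{1-h,\dots,h\}$, a complete system of residues modulo $m$. Given an integer $u\ge1$ and $x\in D$, there are a unique $y\in D$ and a unique integer $a$ with

$$u=ma+x+y. \tag{5}$$

We choose $x$ at random. This is the device of dithering from quantization theory, cf. Schuchman (1964): it makes the distribution of the remainder $y$ independent of $u$.

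**Lemma 1:** Let $x$ be uniformly distributed on $D$, and let $a_0=\lfloor (u-1)/m\rfloor$. Then $y$ is uniformly distributed on $D$, the expectation of $a$ is $(u-1)/m$, and $a\in\{a_0,a_0+1\}$. If $a=a_0+1$, then $ma\ge u$.

*Proof:* The map $x\mapsto y$ is a bijection of $D$. Hence $x$ and $y$ both have mean $1/2$, and (5) gives the mean of $a$. From $|x+y-1|\le m-1$ we get $|a-(u-1)/m|<1$, which leaves only the two stated values. Finally, the integer $m(a_0+1)$ exceeds $u-1$. ■

To each $x\in D$ we assign the following cover of $u$. It contains $a_0$ *fixed* long pieces. If $a=a_0+1$, it contains one further long piece and nothing else. If $a=a_0$, it contains short pieces of lengths $x$ and $y$, where a nonpositive length is omitted.

By lemma 1, the expected number of long pieces is $(u-1)/m$. The expected number of short pieces of any given length is at most $2/m$.

*Example 1:* For $m=4$, the covers of the four smallest entries are as follows.

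| | $x=-1$ | $x=0$ | $x=1$ | $x=2$ |
|---|---|---|---|---|
| $u=1$ | 2 | 1 | 1 | 2 |
| $u=2$ | 4 | 2 | 1+1 | 2 |
| $u=3$ | 4 | 4 | 1+2 | 2+1 |
| $u=4$ | 4 | 4 | 4 | 2+2 |

In each row the length 4 occurs $u-1$ times, and each short length occurs at most twice. ●

### 2.2 How to Select the Covers: Iterated Rounding

Step (c) uses a form of the rounding theorems of Beck and Fiala (1981) and of Karp et al. (1987). We include the proof for completeness.

**Lemma 2:** Suppose that each of finitely many items has its own finite set of options, with a probability distribution on it. Each option $o$ has a nonnegative load vector $(A_{\nu o})_\nu$ whose coordinates sum to at most $L$, where $L>0$. Let $b_\nu$ be the expected total load in coordinate $\nu$. Then one can select one option per item so that the total load is at most $b_\nu+L$ for every $\nu$. For rational data this takes polynomial time.

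*Proof:* We maintain a vector $z=(z_o)\ge0$ which sums to 1 on the options of each item. Initially it consists of the given probabilities. Call $\nu$ *dangerous* if

$$\sum_{o:\,z_o>0}A_{\nu o}>b_\nu+L.$$

The invariant is that $\sum_oA_{\nu o}z_o=b_\nu$ for all dangerous $\nu$.

Suppose that $S=\{o:0<z_o<1\}$ is nonempty, and let $p$ be the number of items with an option in $S$. Then $\sum_{o\in S}(1-z_o)=|S|-p>0$. For every dangerous $\nu$, the invariant gives $\sum_{o\in S}A_{\nu o}(1-z_o)>L$. On the other hand,

$$\sum_\nu\sum_{o\in S}A_{\nu o}(1-z_o)\le L(|S|-p).$$

So there are fewer than $|S|-p$ dangerous coordinates. Consequently, some nonzero direction supported on $S$ preserves all item sums and all dangerous loads.

Consider the polytope of nonnegative vectors which vanish wherever $z$ does, have item sums 1, and have load $b_\nu$ in every dangerous coordinate. It contains $z$. A point of it with the same support as $z$ can be moved both ways along the above direction. Hence every vertex has smaller support. We replace $z$ by a vertex, found by linear programming. No coordinate becomes newly dangerous, and the invariant is preserved.

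After at most as many rounds as there are options, $z$ is integral. A dangerous coordinate would now have a load both equal to $b_\nu$ and greater than $b_\nu+L$. So none is left, which is the assertion. ■

### 2.3 The Performance Guarantee

**Theorem 1:** Let $T$ have at most $\Delta$ positive entries per line, let $m\ge2$ be even, and suppose that $g:=Q-\Delta-2m-1\ge1$. Then $T$ has a decomposition into at most $Q$ permutation matrices with

$$d\le\Bigl(1+\frac{\Delta+2\Delta/m+2m+8}{4g}\Bigr)t^*.$$

The weights depend only on $t^*$, $\Delta$, $Q$ and $m$. For rational $T$, the decomposition can be found deterministically in time polynomial in $Q$ and the input size.

*Proof:* Take $F=t^*/(mg)$ in step (a). For positive entries we have $u_{ij}-1<t_{ij}/F$. If all covers are chosen at random as in section 2.1, the expected number of long pieces in a line is therefore less than $g$. The expected number of short pieces of a given length in a line is at most $2\Delta/m$.

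We apply lemma 2. The items are the positive entries, the options are the values $x\in D$, and there is one coordinate for each pair of a line and a length. A short piece puts load 1 on the corresponding coordinate of its row and on that of its column. A further long piece puts load 2 on each of its two coordinates. The fixed long pieces carry no load.

An option consists of either one further long piece or at most two short pieces, so we can take $L=4$. After the selection, each line has fewer than $g+2$ long pieces, hence at most $g+1$. It has at most $\lfloor2\Delta/m\rfloor+4$ pieces of each short length.

In step (d) we use $g+1$ matrices of weight $mF$, and $\lfloor2\Delta/m\rfloor+4$ matrices of each of the weights $F,2F,\dots,hF$. Their weighted sum dominates $(Fu_{ij})$ and thus $T$. Their number is at most

$$g+1+\frac m2\Bigl(\frac{2\Delta}m+4\Bigr)=Q.$$

Since $1+\dots+h=m(m+2)/8$, the duration is at most

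$$F\Bigl(m(g+1)+\Bigl(\frac{2\Delta}m+4\Bigr)\frac{m(m+2)}8\Bigr)
=Fmg\Bigl(1+\frac{\Delta+2\Delta/m+2m+8}{4g}\Bigr),$$

and $Fmg=t^*$. There are at most $n^2m$ options, so all steps are polynomial. ■

For $\Delta=n$ and $m=2$, the lengths are 1 and 2, and the leading term is that of (2). The gain comes from larger $m$. Already $m=6$ improves on (2) for all $n\ge100$ and $Q\ge2n$, because the ratio of the two excesses is

$$\frac{n/3+5}{n-1}\cdot\frac{2(Q-n)+1}{Q-n-13}\le\frac{115}{297}\cdot\frac{201}{87}<0.9 .$$

**Corollary 1:** Let $s=Q-\Delta\ge1$ and $\sigma=\min\{\Delta,s\}$. Then, with an absolute implied constant,

$$\rho(n,\Delta,Q)\le1+\frac{\Delta}{4s}\bigl(1+O(\sigma^{-1/2})\bigr).$$

*Proof:* For $\sigma\ge25$ take $m=2\lceil\sqrt\sigma/4\rceil$, which lies between $\sqrt\sigma/2$ and $\sqrt\sigma/2+2$. Then $g\ge s(1-2/\sqrt\sigma)>0$, and the numerator in (3) is at most $\Delta(1+8/\sqrt\sigma)$.

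For $\sigma<25$ take $F=t^*/s$. The matrix $(\lceil t_{ij}/F\rceil)$ has line sums at most $s+\Delta=Q$, and edge coloring gives the factor $1+\Delta/s$. This is of the required form. ■

## 3 Lower Bounds

Throughout this section $s=Q-\Delta\ge1$. The bounds hold for all decompositions (1) with $q\le Q$, including those whose weights are adapted to $T$.

Our matrices are padded with zeros to order $n$. They contain tiny entries $\eta>0$ and satisfy $t^*\le1+n\eta$. The bounds on $d$ do not depend on $\eta$, so they become bounds on $\rho$ as $\eta\to0$. We write $C_{b,p}$ for a $b\times b$ circulant 0-1 matrix with $p\le b$ ones per line.

Both constructions use the following consequence of (1):

$$t_{ij}\le\theta\quad\Longrightarrow\quad\sum_kP^k_{ij}\min\{l_k,\theta\}\ge t_{ij}. \tag{6}$$

Indeed, either no weight used at $(i,j)$ exceeds $\theta$, or a single term already contributes $\theta$.

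### 3.1 Few Spare Modes

In the first construction, the tiny entries occupy part of almost every mode. The entries of medium size then force these modes to be long.

**Lemma 3:** If $2s+1<\Delta$ and $n\ge2\Delta$, then

$$\rho(n,\Delta,Q)\ge1+\frac{\Delta-1}{4s+2}.$$

*Proof:* Put $p=2s+1$, $a=\Delta-p$ and $b=\Delta-1$. Let $J$ be the $a\times b$ matrix of ones, and consider

$$T=\begin{bmatrix}\eta J&I_a\\[2pt] \frac1pC_{b,p}&0\end{bmatrix}.$$

This matrix has order $a+b\le2\Delta$, and every line has at most $\Delta$ positive entries. Let $af_k$ be the number of ones of $P^k$ in the block $\eta J$, so that $0\le f_k\le1$.

Each of the $ab$ tiny entries must be used by some matrix. Thus $\sum_kf_k\ge b$, and

$$\sum_k(1-f_k)\le Q-b=s+1. \tag{7}$$

The matrix $P^k$ uses at most $a(1-f_k)$ of the $a$ ones of $I_a$. Hence $\sum_k(1-f_k)l_k\ge1$, that is,

$$\sum_kf_kl_k\le d-1. \tag{8}$$

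The entries of the lower left block sum to $b$. The number of ones of $P^k$ in this block is at most

$$b-af_k=b(1-f_k)+(p-1)f_k.$$

Summing (6) over the block with $\theta=1/p$, and using (7) and (8), we obtain

$$b\le\sum_k\bigl(b(1-f_k)+(p-1)f_k\bigr)\min\{l_k,1/p\}\le\frac{b(s+1)}p+(p-1)(d-1).$$

For $p=2s+1$ this says that $d-1\ge b/(4s+2)$. ■

### 3.2 Many Spare Modes

The second construction combines two requirements. A single row forces $s+1$ modes to carry a total weight of at least 1. A block, as in the Frobenius–König theorem, forces every mode to pass through small entries, where a large weight is wasted.

**Lemma 4:** Let $1\le p\le a$ be integers, and suppose that $T$ contains

(i) a row with an entry 1 and $\Delta-1$ further positive entries, and

(ii) a set $R$ of $a$ rows, each with sum 1, whose entries outside some set $K$ of $a-p$ columns are all at most $\theta$.

Then every decomposition with $q\le\Delta+s$ satisfies

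$$d\ge1+\frac pa\bigl(1-(s+1)\theta\bigr).$$

*Proof:* Write $x^+=\max\{x,0\}$. In row (i), at least $\Delta-1$ matrices are needed for the further entries. So at most $s+1$ matrices use the entry 1, and their weights sum to at least 1. It follows that

$$\sum_k(l_k-\theta)^+\ge1-(s+1)\theta .$$

Let $E=\sum_kl_kP^k-T\ge0$. The entries of $E$ in the rows of $R$ sum to $a(d-1)$. For $i\in R$ and $j\notin K$, (6) gives $E_{ij}\ge\sum_kP^k_{ij}(l_k-\theta)^+$. Every permutation matrix has at least $p$ ones in such positions. Therefore $a(d-1)\ge p\sum_k(l_k-\theta)^+$. ■

### 3.3 The Worst Case

**Theorem 2:** For $3\le\Delta<Q$ and $n\ge4Q$,

$$\rho(n,\Delta,Q)\ge1+\frac{\Delta-2}{4(Q-\Delta+1)}.$$

Consequently, uniformly in this range and with $\sigma=\min\{\Delta,Q-\Delta\}$,

$$\rho(n,\Delta,Q)=1+\frac{\Delta}{4(Q-\Delta)}\bigl(1+O(\sigma^{-1/2})\bigr).$$

*Proof:* If $2s+1<\Delta$, the inequality follows from lemma 3. Otherwise put $a=2s+2$ and $p=\Delta-2$, so that $a-p\ge3$.

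Divide the interval $[0,a-p]$ into $a$ intervals of equal length. Let $B$ be the $a\times(a-p)$ matrix whose entry $(i,j)$ is the length of the intersection of the $i$-th interval with $[j-1,j]$. Its row sums are $1-p/a$ and its column sums are 1. Each row has at most two positive entries. The number of positive entries in a column is less than

$$\frac a{a-p}+2\le\frac{\Delta+1}3+2\le\Delta+1,$$

and hence at most $\Delta$.

Let $R$ consist of the rows of $\bigl[\,B\;\;\frac1aC_{a,p}\,\bigr]$. They have sum 1 and at most $p+2=\Delta$ positive entries. Add one row with the entries $1,\eta,\dots,\eta$ in $\Delta$ new columns. The resulting matrix has at most $\Delta$ positive entries per line. It has $a+1$ rows and $2a+2=4s+6\le4Q$ columns.

We apply lemma 4, with $K$ the columns of $B$ and $\theta=1/a$. It gives $d\ge1+p/(2a)$, which is the claimed inequality. The second assertion follows with corollary 1. ■

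For unrestricted matrices there is no room for additional columns. Lemma 4 still applies, since it needs only a few rows.

**Theorem 3:** For every fixed $c\ge3/2$,

$$\lim_{n\to\infty}\rho(n,\lfloor cn\rfloor)=1+\frac1{4(c-1)}.$$

*Proof:* The upper bound is corollary 1 with $\Delta=n$.

For the lower bound, fix a rational $\delta=p/a\in(0,1]$ and let $n>a$. The first row of $T$ is $(1,\eta,\dots,\eta)$. The next $a$ rows are identical. They have the entry 0 in the first column, $1/a$ in the next $a-p$ columns, and $\delta/b$ in the remaining $b=n-1-a+p$ columns. All other rows are zero.

The $a$ identical rows have sum 1. Since $b\ge p$, no column sum exceeds $1+\eta$. Lemma 4 with $\Delta=n$ and $\theta=\delta/b$ gives $d\ge1+\delta-\delta^2(s+1)/b$. Hence, for every $c>1$,

$$\liminf_{n\to\infty}\rho(n,\lfloor cn\rfloor)\ge1+\delta-(c-1)\delta^2. \tag{9}$$

For $c\ge3/2$ we can let $\delta$ tend to $1/(2(c-1))\le1$. ■

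## 4 The Threshold at 3n/2 Modes

For $c<3/2$, the best value of $\delta$ in (9) would exceed 1, and the matrix of lemma 3 does not fit into $\Delta$ rows and columns. We now show that no other construction can extend (4) to this range.

The reason is that a positive fraction of each line now consists of entries that are much smaller than the longest short pieces. These entries can do with shorter pieces. However, shortening pieces increases the demand for other lengths, and therefore the changes have to be balanced over all lines. The next lemma provides this balance.

**Lemma 5:** Let $0<\kappa\le1$, and let $S$ be an $n\times n$ 0-1 matrix with at least $\kappa n$ ones in every line. Then there are numbers $z_{ij}\in[-1,1]$ with all line sums equal to $-\kappa^3n$, such that $z_{ij}\ge0$ wherever $S_{ij}=0$.

*Proof:* Let $\alpha_i$, $\beta_j$ and $\mu$ be the averages of $S$ over row $i$, over column $j$ and over the whole matrix. They all lie in $[\kappa,1]$. Put

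$$z_{ij}=\kappa\Bigl(\frac{\alpha_i\beta_j}\mu-S_{ij}-\kappa^2\Bigr).$$

The matrix $(\alpha_i\beta_j/\mu)$ has the same line sums as $S$, which gives the line sums of $z$. Its entries lie in $[\kappa^2,1/\kappa]$, so $-\kappa S_{ij}\le z_{ij}\le1$. ■

**Theorem 4:** For every fixed $c$ with $1<c<3/2$,

$$\limsup_{n\to\infty}\rho(n,\lfloor cn\rfloor)\le1+\frac1{4(c-1)}-\frac{(3-2c)^5}{32(c-1)(2c-1)^3}.$$

Thus, for $c>1$, the formula in (4) holds if and only if $c\ge3/2$.

*Proof:* For even $m=2h$ set

$$w=\Bigl\lceil\frac{(2c-1)m}4\Bigr\rceil,\qquad e=\Bigl\lfloor\frac{h-w}2\Bigr\rfloor,\qquad\kappa=\frac{3-2c}{2c-1}.$$

As $m\to\infty$, we have $e/m\to(3-2c)/8>0$. Fix $m$ so large that $e\ge1$. Then

$$W_1=\{w+1,\dots,w+e\}\quad\text{and}\quad W_2=\{w+e+1,\dots,w+2e\}$$

are sets of short lengths. Let $Q=\lfloor cn\rfloor$, with $n$ so large that $g=Q-n-3m-6$ is positive. Put $F=t^*/(mg)$ and $u_{ij}=\max\{1,\lceil t_{ij}/F\rceil\}$.

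In each line, the numbers $u_{ij}-1$ sum to at most $mg\le m(c-1)n$. The number of entries with $u_{ij}>w$ in a line is therefore at most

$$\frac{m(c-1)n}w\le\frac{4(c-1)}{2c-1}\,n=(1-\kappa)n.$$

So lemma 5 applies to the matrix $S$ which marks the entries with $u_{ij}\le w$. Let $z$ be the resulting matrix.

We cover $u_{ij}$ at random in two stages. First choose $x\in D$ uniformly. With $a$ and $y$ given by (5), take $a$ long pieces and short pieces of lengths $x$ and $y$, omitting nonpositive lengths. In contrast to section 2.1, we keep the short pieces even when $a=a_0+1$. Each short length then occurs exactly $2/m$ times in expectation.

Next, independently and with probability $|z_{ij}|$, we modify the cover:

- If $z_{ij}>0$, every piece with length in $W_1$ is lengthened by $e$.
- If $z_{ij}<0$, every piece with length in $W_2$ is shortened by $e$.

The entry remains covered. Indeed, a piece is shortened only when $u_{ij}\le w$, and this piece alone is then still longer than $u_{ij}$.

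For either sign of $z_{ij}$, the expected number of pieces is now $(2/m)(1-z_{ij})$ for each length in $W_1$ and $(2/m)(1+z_{ij})$ for each length in $W_2$. Summing over a line, the expected number of short pieces of length $v$ is

$$N_v=\frac{2n}m\cdot\begin{cases}1+\kappa^3&\text{if }v\in W_1,\\ 1-\kappa^3&\text{if }v\in W_2,\\ 1&\text{otherwise.}\end{cases}$$

These numbers are the same for all lines, and

$$\sum_{v=1}^hN_v=n,\qquad\sum_{v=1}^hvN_v=\frac{n(m+2)}4-\frac{2\kappa^3e^2n}m .$$

The expected number of long pieces in a line is at most $g$.

Apart from its fixed long pieces, a cover has at most three pieces. We give each of them load 1 in its row coordinate and in its column coordinate, and apply lemma 2 with $L=6$. Step (d) then needs at most $g+6$ matrices of weight $mF$ and at most $N_v+6$ matrices of weight $vF$, for $v=1,\dots,h$.

The total number of matrices is at most $g+6+n+6h=Q$. Since $t^*=Fmg$, the duration satisfies

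$$\frac d{t^*}\le1+\frac ng\Bigl(\frac{m+2}{4m}-\frac{2\kappa^3e^2}{m^2}\Bigr)+O\Bigl(\frac mg\Bigr),$$

uniformly in $T$. Let first $n\to\infty$, so that $n/g\to1/(c-1)$, and then $m\to\infty$. The term $2\kappa^3e^2/m^2$ tends to $\kappa^3(3-2c)^2/32$, which gives the stated bound. The last assertion follows with theorem 3. ■

## 5 Conclusion

For a fixed ratio $c\ge3/2$, one list of durations, scaled by $t^*$, is asymptotically optimal in the worst case. About $Q-n$ modes have a common duration $\ell\approx t^*/(Q-n)$. The durations of the remaining modes, about $n$ in number, are spread evenly between 0 and $\ell/2$. These account for the excess $n\ell/4$. By theorem 3, adapting the durations to the traffic cannot improve the limiting guarantee. By theorem 2, the same holds for every fixed ratio $Q/\Delta>1$, with $\Delta$ in place of $n$, when the order of the matrix is at least $4Q$.

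The exact factor for unrestricted matrices with $1<c<3/2$ remains open. Inequality (9) with $\delta=1$ gives the lower bound $3-c$, and we have not tried to optimize the gain in theorem 4. For small $n$ or small $Q-n$, the additive losses in theorem 1 can make (2) the better bound. Our results concern the worst case only, and we have not tested the algorithm on typical traffic.
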